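# Propagating Distributions Up Game DAGs: A Dichotomy for Classes Closed Under Rooted Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Baum and Smith proved that it is #P-hard to propagate independent leaf distributions up a minimax game DAG. We determine exactly which classes closed under rooted minors carry this hardness. Regard a game DAG as an undirected graph with its leaves marked, and let the leaves have independent, explicitly listed, finite distributions. If the class omits even one planar marked graph, the exact distribution at every node can be computed in polynomial time. Otherwise the mean of the root is #P-hard to compute, even with fair coins at the leaves and at most two moves from each position. The tractable classes can have unbounded treewidth. For example, they include the planar DAGs whose leaves lie on a fixed number of faces. We prove that case, and its extension to any fixed surface, from scratch. The general case also uses a known structure theorem.

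## 1 Introduction

A game program that is unsure of its leaf positions can treat their values as random variables, and ask for the distributions that minimax induces higher up [Palay 1985], [Baum and Smith 1997]. On a tree with independent leaves this is easy. Transpositions turn the tree into a directed acyclic graph (DAG), and siblings become correlated. For this case [Baum and Smith 1999] gave an exact algorithm that is exponential in the number of leaves. Their main theorem says that the mean of the root is #P-hard to compute, even at depth 2, with fair coins at the leaves and branching at most 2 below the root.

That theorem does not say which shapes of DAG cause the difficulty, and other work leaves a wide gap. The counting problem behind their proof stays hard on planar graphs of bounded degree [Vadhan 2001], [Xia et al 2007]. Propagation is polynomial on DAGs of bounded treewidth [Lauritzen and Spiegelhalter 1988], [Amarilli et al 2020]. For graphical models with arbitrary dependencies there is strong evidence that nothing beyond treewidth helps [Chandrasekaran et al 2008], [Kwisthout et al 2010].

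For minimax the boundary lies elsewhere. Forget the directions of the arcs and mark the leaves. Let 𝒞 be any class of marked graphs closed under rooted minors, that is, under deletion, contraction and the erasure of marks. For independent leaves with explicitly listed finite distributions, we prove the following (Corollary 8).

- If 𝒞 omits some planar marked graph, then exact propagation on 𝒞 takes polynomial time.
- If 𝒞 contains every planar marked graph, then the mean of the root is #P-hard to compute on 𝒞.

The same holds when the root is exempted from the restriction, and the hard instances then have the form used by Baum and Smith. Their theorem is the special case in which 𝒞 contains all marked graphs. The hardness half needs only Vadhan's theorem and a small gadget. Our main contribution is the algorithm, which shows that no other class of this kind is hard unless #P problems can be solved in polynomial time.

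The idea is as follows. Suppose the DAG is drawn on a fixed surface with its leaves on a few faces, and color each position as won or lost. The two colors are separated by curves, which we call walls. A wall may be long, but monotonicity implies that only polynomially many walls occur over all outcomes at the leaves. We can therefore cut the DAG along walls. The resulting separators are large, but they can be chosen and colored in only polynomially many ways.

§2 sets out the model and the structure theorem we use. §3 proves the results. §4 discusses related methods and what remains open.

## 2 The Model

A *game DAG* G has a root from which every node can be reached. Arcs lead from a position to its *successors*. A node without successors is a *leaf*. Every other node is a MAX or a MIN node, and takes the maximum or minimum of the values of its successors. The leaf values are independent, and each is given by a finite list of rational values and probabilities. We write n for the size of the input.

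When the players alternate, this is negamax up to signs. Our algorithms do not need alternation, and our hard instances have it.

Fix a threshold x, and let the *bit* c_v be 1 if the value of v is at least x, and 0 otherwise. On bits, MAX is OR and MIN is AND. Only thresholds that occur in the leaf lists matter. So to find all distributions it suffices to compute Prob(c_u = 1) for one node u and one threshold at a time.

A *factor model* consists of variables with finite domains and of nonnegative functions of these variables, called *factors*. The *weight* of an assignment is the product of the factors. The *partition function* is the sum of all weights.

We encode the game as such a model. Call the bit 1 *favorable* for a MAX node, and 0 favorable for a MIN node. Order the successors of each non-leaf v. Give v a *pointer* p_v, meant to name its first successor with a favorable bit, or to equal "none". The factors are these:

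- for each leaf v, the probability of its bit c_v;
- for each non-leaf v, the indicator that c_v is favorable for v exactly when p_v ≠ none;
- for each arc v→y, the indicator that c_y is favorable for v if p_v = y, and unfavorable if p_v comes after y or is none;
- the *query factor* c_u.

Each assignment to the leaf bits has exactly one extension satisfying the indicators, namely the minimax one. Hence the partition function is Prob(c_u = 1). Every number we compute will be a sum of at most n^{O(n)} products, each using at most one probability per leaf. All numbers therefore have polynomial length.

A *marked graph* is an undirected graph with a set of marked vertices. In the marked graph of a game DAG, the leaves are marked. A *rooted minor* is obtained by deleting vertices and edges, erasing marks, and contracting edges, where the merged vertex is marked if either end was. The *bidimensionality* of a marked graph is the largest b such that the b×b grid with every vertex marked is a rooted minor of it.

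Let (T, β) be a tree decomposition of a marked graph. Its *adhesion sets* are the sets β(t)∩β(t′) for edges tt′ of T. The *torso* at t is the subgraph induced on β(t), with each adhesion set at t made into a clique. It keeps the original marks. In addition, all of β(t)∩β(t′) is marked whenever some bag on the t′ side of T contains a marked vertex outside β(t).

An *h-near embedding* of a graph deletes at most h vertices, the *apices*, and writes the rest as G_0 ∪ G_1 ∪ … ∪ G_ℓ with ℓ ≤ h, as follows.

- G_0 is drawn without crossings on a surface of Euler genus at most h.
- The *vortices* G_1, …, G_ℓ are pairwise disjoint. They have disjoint closed discs, and the i-th disc meets the drawing exactly in the vertices of G_0∩G_i, which lie on its boundary.
- Each vortex has a path decomposition of width at most h, with one bag for each of these boundary vertices, in their order around the disc. Each boundary vertex belongs to its own bag.

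The vertices of a vortex that are not in G_0 form its *interior*.

**Structure Theorem** ([Protopapas et al 2025, Theorem 1.4 with one color], [Gorsky et al 2026, Theorem 1.1]). *For each b there is an h = b^{O(1)} such that every marked graph of bidimensionality less than b has a tree decomposition with adhesion sets of size at most h, in which each node t satisfies one of the following.*

*(i) The node t has a unique neighbor t′, and β(t)∖β(t′) contains no marked vertex.*

*(ii) The torso at t has an h-near embedding in which every marked vertex of the torso is an apex or lies in the interior of a vortex.*

*This structure can be found in time 2^{b^{O(1)}} times a polynomial in the size of the graph.*

The first paper states (ii) for the marks of the torso, as we do. The second constructs the same decomposition with polynomial bounds and an explicit genus bound, although its statement prints the original marked set in (ii). We use the torso form, and only in Theorem 6 and Corollary 8.

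## 3 Results on DAGs

We first solve an abstract problem on a surface (Lemmas 1–4). We then apply it to games (Theorems 5 and 6), and finally prove hardness.

**Surface models.** Let Γ be a simple graph drawn on a closed connected surface of Euler genus g. Suppose k ≥ 1 of its faces, the *holes*, are discs bounded by disjoint cycles, and all other faces are *triangles*. The vertices of these cycles are *ports*, and their edges are *hole edges*. Put d = g+k−1.

The vertices are ordered, with the ports first. Each non-port z has a *rule* r_z. This is a monotone Boolean function of the colors of its earlier neighbors, with r_z(0,…,0) = 0 and r_z(1,…,1) = 1. A coloring of the vertices by 0 and 1 is *legal* if it obeys every rule. Ports may be colored freely.

A *surface model of width w* is a factor model whose variables include the colors of the vertices of Γ. Each variable has a *home*, which is a single vertex or a set of consecutive ports of one hole. The home of the color of z contains z. We require:

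**(S1)** Each vertex lies in the homes of at most w variables.

**(S2)** If two variables share a factor, then either their homes meet, or one of them is the color of a vertex adjacent to some vertex in the home of the other.

**(S3)** Every assignment of nonzero weight has a legal coloring.

Let N bound the size of Γ, the numbers of variables and factors, the domain sizes, and the time to evaluate a rule or a factor. We write δ(U) for the set of edges with exactly one end in U.

**Walls.** In any coloring, a triangle has zero or two bichromatic edges. Crossing these edges from triangle to triangle traces out disjoint curves, the *walls*. A wall either is closed or has both ends in holes. We record a wall as the edges it crosses together with the colors of their ends.

**Lemma 1.** *(a) A legal coloring has at most d closed walls. (b) In time 2^{O(d)}N^{O(1)} one can compute a list that contains every wall of every legal coloring.*

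**Proof.** Let Γ have V vertices, E edges, F triangles and P ports, and hence P hole edges. Work over the field with two elements. Let 𝒵 be the space of edge sets that contain no hole edge and meet every triangle evenly. This is the cycle space of the dual graph on the triangles, which is connected, so its dimension is E−P−F+1.

The cuts δ(U) with no port in U form a subspace ℬ of dimension V−P. Euler's formula reads V−E+F+k = 2−g, so ℬ has codimension d in 𝒵.

(a) Closed walls are disjoint elements of 𝒵. Suppose a nonempty union of them equals δ(U), with no port in U. In a legal coloring every non-port has an earlier neighbor of its own color. So a monochromatic path leads from U to a port. This path must use an edge of δ(U), but those edges are bichromatic. Thus the closed walls are linearly independent modulo ℬ, and there are at most d of them.

(b) A *strand* is a walk that crosses distinct edges e_0, …, e_m, passing through a triangle between each edge and the next. It comes with a coloring of the ends of these edges that makes all of them bichromatic. It is *genuine* if some legal coloring extends its colors.

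Fix a *start*: the edge e_0, the direction of crossing, and the end a of e_0 that has color 1. Two distinct strands W, W′ with this start are *rivals* if

- they have the same length and cross the same last edge in the same direction, and
- their symmetric difference is δ(U), where U contains neither a port nor a.

We claim that, given two rivals, we can name in polynomial time one that is not genuine.

Consider the triangle where they first part. They enter it across an edge a′b′, where both color a′ by 1 and b′ by 0. Let z be the third corner, and say W colors z by 1 and W′ colors it by 0. The 1-colored ends along the common initial segment form a walk from a to a′ that uses no edge of W or W′. So a′ ∉ U. The edge a′z belongs to W′ and not to W. So z ∈ U.

Now define a bit η(y) for each y ∈ U, in order, by evaluating r_y on the following arguments. An earlier neighbor y′ ∈ U supplies η(y′). For an earlier neighbor y′ ∉ U, the edge yy′ is in exactly one of the two strands. It supplies 0 if the edge is in W, and 1 if the edge is in W′.

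Suppose a legal coloring σ extends W. We show by induction that σ(y) = 1 implies η(y) = 1 for y ∈ U. Take an earlier neighbor y′ with σ(y′) = 1. If y′ ∈ U, it supplies 1 by induction. Otherwise yy′ is monochromatic under σ, so it is not in W, and again y′ supplies 1. Monotonicity gives η(y) = 1. In particular η(z) = 1.

Exchanging the colors in this argument shows that η(z) = 0 if W′ is genuine. So we may discard W when η(z) = 0, and W′ when η(z) = 1. This proves the claim.

For each start, grow strands one edge per round, trying both colors for the next corner and dropping inconsistent choices. After each round, discard strands until no rivals remain. Strands with the same directed last edge differ by an element of 𝒵. The cuts allowed in the definition of rivals have codimension at most d+1 in 𝒵. So at most 2E·2^{d+1} strands survive each round, and there are at most E rounds.

Initial segments of genuine strands are genuine, so no genuine strand is lost. List the strands that are complete walls. QED.

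**Probes and routes.** Give each triangle an *exit* edge, so that following exits always leads to a hole. A breadth-first search of the dual graph does this. Also fix orders on the edges and on the faces.

Let σ be any coloring and φ a triangle. Follow exits from φ as long as the current triangle is monochromatic. If this reaches a triangle on a wall, add all triangles of that wall. The triangles obtained form the *track* of φ. The *probe* of φ is the restriction of σ to their corners. Two facts are immediate.

- If φ′ is on the track of φ, then the track of φ′ is contained in that of φ.
- Two different probes of φ disagree at some vertex. This is because a probe is found by a deterministic procedure that records every color it reads.

A probe of φ is determined by the number of monochromatic triangles, their common color, and the wall, if there is one. By Lemma 1 we can therefore list 2^{O(d)}N^{O(1)} probes that include all probes of legal colorings. We call these the *listed* probes.

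Next remove from each wall its least edge. If the wall ends in holes, direct each remaining piece toward its hole. If it is closed, direct the remaining path toward the lesser of its two end triangles, and call that triangle a *sink*. Direct each monochromatic triangle through its exit.

This gives a spanning forest S of the dual graph, in which each tree is directed toward a single hole or sink. We regard S as a set of edges of Γ. The *route* of a face is its directed path in S. The route of a triangle is determined by its probe, visits only triangles of its track, and crosses at most one hole edge.

To avoid large degrees, replace each vertex z of Γ by a path that has one vertex for each edge at z, in their order around z. Call the new edges *links* and the resulting graph Γ⁺. It has maximum degree at most 3 and the same faces as Γ, and we keep the names "hole" and "triangle" for them. A home is now the union of the paths of its vertices, so it is connected by links and hole edges.

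Let J be Γ⁺ with the edges of S deleted. For a set C of vertices of Γ⁺, the *doors* of C are the edges of δ(C) that lie in J. A triangle is *inside* C if all its vertices in Γ⁺ are in C, and *outside* C if none are.

**Lemma 2.** *Fix a coloring and a set C of vertices of Γ⁺.*

*(a) Every edge of δ(C) is a door or lies on the route of a triangle beside a door.*

*(b) Let φ′ be on the track of φ. Unless both are inside C or both are outside C, φ′ is on the track of a triangle beside a door.*

*(c) The graph J is connected. If the coloring is legal, and C and its complement both induce connected subgraphs of J, then C has at most 2d+1 doors.*

**Proof.** (a) The set δ(C) meets every face evenly. For each door, add to δ(C), modulo 2, the door and the routes of its two faces. The result is a subset of S that meets every face evenly, except possibly holes and sinks. A nonempty set of edges in a tree has at least two vertices of odd degree, and each tree of S has only one hole or sink. So the result is empty.

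(b) Walk along the track from φ to φ′, first by exits and then along the wall. Consecutive triangles share an edge, so some triangle ψ on this walk is neither inside nor outside. Its boundary contains an edge of δ(C). By (a), ψ is on the track of a triangle beside a door. Since φ′ is on the track of ψ, the claim follows.

(c) By (a), a cut without doors is empty, so J is connected. If there are m closed walls, then S has F−m edges. The cycle rank of J is therefore E−(F−m)−V+1 = d+m. For a legal coloring this is at most 2d by Lemma 1. Spanning trees of the two sides and one door form a spanning tree of J, so there are at most 2d other doors. QED.

**Lemma 3.** *The partition function of a surface model of width w can be computed in (2^d N)^{O((d+1)w)} operations.*

**Proof.** We use dynamic programming. Say that a variable *straddles* C if its home meets both C and the complement of C. A *state* consists of

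- a set Q of at most 2d+1 edges of Γ⁺;
- a listed probe for each triangle beside an edge of Q;
- a component C of what remains of Γ⁺ after deleting Q and the routes of these triangles;
- a value for each variable that straddles C.

The probes and values must be consistent, and together they form a partial assignment α. Let Y be the set of variables that have their homes within C and are not assigned by α. The initial state has Q empty and C = V(Γ⁺), so its Y contains all variables.

The deleted edges include only O(d+1) links and hole edges. The home of each straddling variable contains one of them, so by (S1) there are O((d+1)w) straddling variables. Hence there are (2^d N)^{O((d+1)w)} states.

Every state has the following property.

(∗) *A variable that shares a factor with a variable of Y is in Y or is assigned by α.*

To see this, let ξ ∈ Y share a factor with ξ′. If the home of ξ′ meets C, the claim is clear. Otherwise the two homes are disjoint. By (S2), one of ξ and ξ′ is then the color of an end of an edge of Γ that lies in δ(C). That edge belongs to Q or to one of the routes, so the probes assign both its end colors. As ξ is unassigned, ξ′ is assigned.

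*The recursion.* Given a state, let v be the least vertex of C that is an end of an edge in Q. If there is none, let v be the least vertex of C. Let Q⁺ consist of Q and the edges at v. A *choice* has two steps.

1. Choose a listed probe for each of the at most three triangles containing v. From the subgraph induced on C, delete v and the routes of all triangles beside Q⁺. Call the components C_1, …, C_r the *parts*.
2. Choose values for those variables of Y that are still unassigned and whose homes do not lie within a single part. As above, there are O((d+1)w) of these.

Let γ be the assignment to the newly assigned variables. Let Q_i consist of the edges of Q⁺∩δ(C_i) that lie on none of the routes from step 1. The part C_i inherits the probes beside Q_i and the values of the variables that straddle it. These data define α_i and Y_i as before.

We *accept* the choice if all three of the following hold.

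- **(A1)** The new probes agree with each other and with α, and every variable they assign is in Y or is already assigned by α.
- **(A2)** The data of each part form a state.
- **(A3)** No variable of any Y_i is assigned by α or γ.

Define

Z(state) = Σ_{accepted choices} κ · Π_i Z(state of C_i),

where κ is the product of the factors that involve Y but none of the Y_i. By (∗), κ is determined by α and γ. The sets C shrink, so the recursion terminates. Storing one number per state gives the stated running time.

*No assignment is counted twice.* For an accepted choice, Y is the disjoint union of the domain of γ and the sets Y_i. By (∗) and (A3), no factor involves two different sets Y_i, and a factor involving Y_i is determined by Y_i and α_i.

Two different accepted choices give conflicting assignments γ. Indeed, if their probes differ, they disagree at some vertex, and by (A1) the color of that vertex is in Y. If their probes agree, they disagree in step 2.

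By induction, Z(state) is therefore a sum over a set of distinct assignments to Y, each extended by α. Each term is the product of the factors involving Y.

*Every assignment of nonzero weight is counted.* Fix such an assignment. Its coloring is legal by (S3), and it determines S and J. Call C *good* if C is connected in J and its complement is empty or connected in J.

For a good set C, take its doors as Q, together with the true probes and values. By Lemma 2(a) and (c) these form a state, the *true state* of C. The initial state is a true state. It suffices to show that the true choice at a true state is accepted and leads to true states.

For (A1), note that a triangle containing v is not outside C. Let φ′ be on its track. If φ′ is inside C, the colors of its corners have homes meeting C, so they are in Y or assigned by α. Otherwise α assigns them, by Lemma 2(b).

For (A2), let C′ be a component of the subgraph of J induced on C−v. Its doors lie in Q⁺. By Lemma 2(a), every other edge of δ(C′) lies on a route deleted in step 1. Routes avoid J, so C′ is a part. Thus the parts are exactly these components.

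An edge of Q⁺ lies in S exactly when it begins the route of a triangle beside it. Hence Q_i is the set of doors of C_i. Every part is joined to v in J. Moreover v is joined by a door to the complement of C, unless that complement is empty. So each C_i is good and receives its true state.

For (A3), suppose α or γ assigns a variable whose home lies within C_i. This variable does not straddle C and was not chosen in step 2. So it is the color of a corner of some triangle φ′ on the track of a triangle φ beside Q⁺. The triangle φ′ is not outside C_i. The triangle φ contains v or a vertex not in C, so it is not inside C_i. By Lemma 2(b), α_i assigns the variable, so it is not in Y_i.

Thus Z of the initial state, times any factors without variables, is the partition function. QED.

We next remove the assumptions that were made only for convenience.

**Lemma 4.** *Lemma 3 holds, with d = g+k, in the following setting. The graph Γ is any simple graph drawn on the surface. There are k ≥ 0 disjoint closed discs that meet the drawing only in vertices on their boundaries, and these vertices are the ports. The rules are arbitrary monotone functions of earlier neighbors, with constants allowed.*

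**Proof.** If there is no disc, add one. Put two new ports in each gap between consecutive ports, and three on a disc without ports. Join consecutive ports along the boundary of each disc. A new port joins every home that contains both old ports flanking it, and a new factor fixes its color to 0. Add O(N+g) further vertices and edges to triangulate the rest of the surface, keeping the graph simple.

Call an old non-port *frozen* if the rules give it the same color when all ports are 0 as when all ports are 1. By monotonicity it then has this color in every legal coloring. Substitute that constant for its color in all rules and factors. By (S3) this preserves the partition function. The rule of each remaining old non-port now maps all zeros to 0 and all ones to 1.

Give fresh color variables to the frozen vertices and the new non-ports. Place these vertices last in the order, by increasing distance from the other vertices. The rule for each of them is to copy one earlier neighbor, and we enforce it by an equality factor. Each new color is forced, so the partition function is again unchanged. Conditions (S1)–(S3) hold with width at most w+1, and Lemma 3 applies. QED.

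Now we return to games.

**Theorem 5.** *Suppose a game DAG is given with a drawing on a surface of Euler genus g, in which k faces together contain all the leaves on their boundaries. Then the distributions at all nodes can be computed in time (2^{g+k} n)^{O(g+k)}.*

**Example.** Take the positions (i, j) with i, j ≥ 0 and i+j ≤ m, and the moves (i, j)→(i+1, j) and (i, j)→(i, j+1). Assign MAX and MIN arbitrarily. The m+1 leaves lie on the outer face. The graph contains a grid of side about m/2, so its treewidth is linear in m. Both the junction tree algorithm and enumeration of the leaf outcomes take time exponential in m. Theorem 5 takes polynomial time.

**Proof.** Assign each leaf to one of the k faces on which it lies. In each face draw a disc touching the leaves assigned to it. Use the factor model of §2, with the bits as colors and with the variables of v at home on v. Order the nodes with the leaves first and with successors before predecessors. The rules are OR and AND. Conditions (S1)–(S3) hold with w = 2. Apply Lemma 4 for each node and each threshold. QED.

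**Theorem 6.** *If the marked graph of a game DAG has bidimensionality less than b, then the distributions at all nodes can be computed in time n^{b^{O(1)}}.*

**Proof.** Fix the query node u and the threshold, and apply the Structure Theorem. If every node of T satisfies (i), then T has two nodes and the game has at most h leaves. In that case we enumerate their bits. Otherwise root T at a node that does not satisfy (i).

For a node t of T, let A_t be its adhesion set with its parent, taken to be empty at the root. Let D_t consist of the vertices in the bags at or below t that are not in A_t. All neighbors of D_t lie in D_t ∪ A_t.

Let Φ_t be the sum, over the variables of D_t, of the product of all factors that involve those variables. It is a table indexed by the variables of A_t, so it has n^{O(h)} entries. At the root of T it is the answer.

Call t *loaded* if D_t contains a leaf of the game. A loaded node satisfies (ii). We compute Φ_t for the loaded nodes from the bottom up.

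First consider a node t′ that is not loaded. The bits of A_{t′} force all bits and pointers of D_{t′}. The forced bit of y ∈ D_{t′} is a monotone function of the bits of those vertices of A_{t′} that can be reached from y, and we can evaluate it in polynomial time.

So Φ_{t′} is the product of the factors of the arcs from A_{t′} into D_{t′}, and of the query factor if u ∈ D_{t′}, with the forced bits substituted. We keep these as separate factors. Each involves only bits of A_{t′} and at most one pointer.

Now let t be loaded. Then Φ_t is a sum, over the variables of β(t)∖A_t, of a product of factors of three types:

1. the original factors within β(t) that involve a vertex outside A_t;
2. the factors just described, for the children of t that are not loaded;
3. the tables Φ_{t′} of the loaded children.

The vertices involved in any one factor form a clique of the torso. For type 3, all of them are marked in the torso.

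Let X consist of A_t and the apices. Enumerate the n^{O(h)} assignments to the variables of X. For each of them we express the remaining sum as a model of the kind in Lemma 4.

Take Γ = G_0−X, with the discs of the vortices. A deleted port is kept as an isolated dummy port whose color is fixed to 0. The color of every other vertex is its bit. The variables of a vortex vertex are at home on the ports whose bags contain that vertex. The variables of any other vertex are at home on the vertex itself. Then (S1) holds with w = O(h).

For (S2), take two variables in a common factor that belong to different vertices y, y′ ∉ X. If yy′ is an edge of a vortex, then y and y′ share a bag, so the homes meet. Otherwise yy′ is an edge of G_0. By (ii), neither end is marked in the torso, so the factor has type 1 or 2. One of the two variables is then a bit, and so it is the color of a vertex adjacent to the other home.

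For (S3), let z be a non-port of Γ. It is unmarked in the torso. So it is not a leaf, and it lies in the adhesion set of no loaded child. As z ∉ A_t, every successor of z lies in β(t), or in D_{t′} for a child t′ that is not loaded and has z ∈ A_{t′}.

In an assignment of nonzero weight, the factors at z force c_z to be the OR or the AND of the bits of these successors. So c_z is a fixed monotone function of the bits of torso neighbors that can be reached from z in the game. Since z lies in no vortex, each such neighbor is in X, and hence constant, or is adjacent to z in Γ. Take this function as r_z. Order the ports first, and the other vertices so that each comes after those it can reach. This gives (S3).

Lemma 4 now applies with d and w both O(h). Adding its outputs over the assignments to the apices outside A_t gives Φ_t. Since h = b^{O(1)}, the total time is n^{b^{O(1)}}. QED.

It remains to treat the classes of unbounded bidimensionality. Hardness is meant under polynomial-time Turing reductions.

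**Theorem 7.** *Let the players alternate, and let every leaf be 0 or 1 with probability 1/2. It is #P-hard to compute the mean of the root under either of the following restrictions.*

*(a) The DAG has depth 2, every non-root node has at most two successors, and the DAG without its root is planar.*

*(b) The whole DAG is planar, and every node, including the root, has at most two successors.*

**Proof.** Counting the vertex covers of a planar graph H is #P-complete [Vadhan 2001]. The count is multiplicative over components, so assume H is connected and has an edge. The vertices of H will be the leaves. We make the root compute the AND of the clauses x∨y over all edges xy. Its mean is then the number of vertex covers divided by 2^{|V(H)|}.

For (a), place a MAX node on each edge and make these nodes the successors of a MIN root. This is the construction of Baum and Smith applied to a planar graph.

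For (b), we must collect the clauses without crossings. Put a MIN node M_φ in each face φ of H. Choose a spanning tree of the dual graph, rooted at a face φ_0.

- If the tree does not cross the edge xy, place a node MAX(x, y) on that edge. Make it a successor of M_φ for each face φ beside the edge.
- If the tree crosses xy from a face φ to its parent φ′, replace the edge by a path x, p, s, q, y. Set p = MIN(x, M_φ), q = MIN(y, M_φ) and s = MAX(p, q). Make s a successor of M_{φ′}. Then s = (x∨y)∧M_φ.

All arcs at M_φ can be drawn inside φ, so the result is planar, and it is acyclic. Every M_φ has a successor, since each face other than φ_0 has a boundary edge besides the one leading to its parent. By induction up the tree, M_{φ_0} is the AND of all clauses. We take it as the root.

The two arcs entering M_φ, when present, are consecutive around it. So M_φ can be replaced by a planar binary tree of MIN nodes. Finally, regard the leaves as MIN positions. Subdivide each arc between positions of the same player by a position of the other player that has a single move. QED.

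**Corollary 8.** *Let 𝒞 be a class of marked graphs closed under rooted minors, and consider the game DAGs whose marked graphs belong to 𝒞.*

*If 𝒞 omits some planar marked graph, then the distributions at all nodes can be computed in polynomial time. Otherwise the mean of the root is #P-hard to compute, even for the instances of Theorem 7(b).*

*The same dichotomy holds if only the marked graph with the root deleted must belong to 𝒞. Hardness then holds even for the depth-2 instances of Theorem 7(a).*

**Proof.** Every planar graph is a minor of a grid [Robertson and Seymour 1986]. So every planar marked graph is a rooted minor of a fully marked grid. If 𝒞 omits a planar marked graph, it therefore omits the fully marked b×b grid for some b, and Theorem 6 applies.

Restoring a deleted root leaves the bidimensionality below 2b. Indeed, a marked 2b×2b grid minor contains four disjoint marked b×b grid minors, and one of them avoids the root.

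If 𝒞 contains every planar marked graph, Theorem 7 applies. QED.

## 4 Discussion

Baum and Smith remarked that general inference algorithms make no use of the special form of minimax. Lemma 1 shows what that form provides, and the monotonicity it uses cannot be dropped. With NAND gates, wires can cross in the plane [Goldschlager 1977]. So the output probability of a planar NAND circuit is #P-hard to compute even when all inputs lie on the outer face. Negamax would simulate such gates if a position could be reached with either player to move. The convention that the player to move is part of the position is thus essential.

The geometry of Theorem 5 has been studied for a different purpose. Monotone planar circuits can be evaluated quickly in parallel by following intervals of ones [Barrington et al 1999]. The closest work we know is [Datta and Gupta 2022], which treats bounded genus with inputs on few faces. These papers evaluate one input, whereas we sum over all inputs. Minimax with random leaves on particular non-tree graphs is studied probabilistically in [Cardona-Tobón et al 2024]. Few faces also help in counting matchings with defects [Curticapean 2016]. The boundary in Corollary 8 was recently shown to govern the problem of finding a cycle through given terminals [Bentert et al 2026], by different methods. We know of no earlier polynomial algorithm for the distribution of the root even in the one-face planar case.

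Several of our tools are borrowed. Walls are the interfaces familiar from Hex and percolation. The pair S, J is a tree–cotree decomposition [Eppstein 2003], here depending on the coloring. Drawing large separators from a small family determined by the unknown solution follows the spirit of [Marx and Pilipczuk 2015]. Branching, splitting into components and storing the results is recursive conditioning [Darwiche 2001]. The new ingredients are the bound on the number of walls, the test that eliminates rivals, and the use of probes to count each outcome exactly once.

The sensitivities needed to decide which leaf to expand are also polynomial on the tractable classes. The probability that a node reaches a threshold is multilinear in the corresponding leaf probabilities [Baum and Smith 1999, Lemma 1]. Each partial derivative is therefore the difference of two runs of our algorithm.

We make no claim of practical speed, or that the DAGs of chess have small bidimensionality. The degree of our polynomial grows with b. We do not know whether time f(b)n^{O(1)} is possible for some function f, even for planar DAGs with leaves on b faces. Classes that are not closed under rooted minors may also contain further tractable cases.

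## References

[Amarilli et al 2020] A. Amarilli, F. Capelli, M. Monet, P. Senellart: Connecting knowledge compilation classes and width parameters, Theory of Computing Systems 64 (2020). arXiv:1811.02944.

[Barrington et al 1999] D. A. M. Barrington, C.-J. Lu, P. B. Miltersen, S. Skyum: On monotone planar circuits, IEEE Conference on Computational Complexity (1999).

[Baum and Smith 1997] E. B. Baum, W. D. Smith: A Bayesian approach to relevance in game playing, Artificial Intelligence 97 (1997) 195–242.

[Baum and Smith 1999] E. B. Baum, W. D. Smith: Propagating distributions up directed acyclic graphs, Neural Computation 11 (1999). Manuscript dated July 9, 1998.

[Bentert et al 2026] M. Bentert, D. Cavallaro, S. Wiederrecht: A dichotomy for Terminal Cyclability, arXiv:2611.06234.

[Cardona-Tobón et al 2024] N. Cardona-Tobón, A. Sturm, J. M. Swart: A min-max random game on a graph that is not a tree, arXiv:2409.02660.

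[Chandrasekaran et al 2008] V. Chandrasekaran, N. Srebro, P. Harsha: Complexity of inference in graphical models, UAI (2008). arXiv:1206.3240.

[Curticapean 2016] R. Curticapean: Counting matchings with k unmatched vertices in planar graphs, ESA (2016). arXiv:1607.08192.

[Darwiche 2001] A. Darwiche: Recursive conditioning, Artificial Intelligence 126 (2001) 5–41.

[Datta and Gupta 2022] S. Datta, C. Gupta: Evaluating monotone circuits on surfaces, ECCC report TR22-147.

[Eppstein 2003] D. Eppstein: Dynamic generators of topologically embedded graphs, SODA (2003).

[Goldschlager 1977] L. M. Goldschlager: The monotone and planar circuit value problems are log space complete for P, SIGACT News 9 (1977) 25–29.

[Gorsky et al 2026] M. Gorsky, E. Protopapas, S. Wiederrecht: Quickly excluding an annotated planar graph, arXiv:2602.06516.

[Kwisthout et al 2010] J. Kwisthout, H. L. Bodlaender, L. C. van der Gaag: The necessity of bounded treewidth for efficient inference in Bayesian networks, ECAI (2010).

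[Lauritzen and Spiegelhalter 1988] S. L. Lauritzen, D. J. Spiegelhalter: Local computations with probabilities on graphical structures and their application to expert systems, J. Royal Statistical Society B 50 (1988) 157–224.

[Marx and Pilipczuk 2015] D. Marx, M. Pilipczuk: Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams, ESA (2015).

[Palay 1985] A. J. Palay: Searching with Probabilities, Pitman (1985).

[Protopapas et al 2025] E. Protopapas, D. M. Thilikos, S. Wiederrecht: Colorful minors, arXiv:2507.10467.

[Robertson and Seymour 1986] N. Robertson, P. D. Seymour: Graph minors V. Excluding a planar graph, J. Combinatorial Theory B 41 (1986) 92–114.

[Vadhan 2001] S. P. Vadhan: The complexity of counting in sparse, regular, and planar graphs, SIAM J. Computing 31 (2001) 398–427.

[Xia et al 2007] M. Xia, P. Zhang, W. Zhao: Computational complexity of counting problems on 3-regular planar graphs, Theoretical Computer Science 384 (2007) 111–125.
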